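# Min-degree constrained minimum spanning trees with metric costs: a square-root threshold for compact linear formulations

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Min-Degree Constrained Minimum Spanning Tree* (*md*-MST) problem asks for a cheapest spanning tree on $n$ nodes in which every non-leaf node has degree at least $d$. Almeida, Martins and de Souza observed large gaps in its flow formulations, and left open whether the problem or the models were to blame. We answer this question in the worst case for metric costs.

Their multicommodity flow formulation has integrality gap $\Theta(d)$, even with their linking inequalities. Adding their single rounded inequality on the number of central nodes lowers the gap to $\Theta(\sqrt d)$. Our main theorem shows that this is essentially the limit of compact linear models. For $n\ge d^{100}$, every cost-independent linear formulation with at most $n^K$ inequalities, in any variables, has gap $\Omega(\sqrt d/(K\log d)^5)$, even for points on a line. In contrast, the metric problem has a polynomial-time approximation algorithm whose ratio does not depend on $d$.

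*Keywords:* degree constrained spanning trees; integrality gap; flow formulations; extended formulations; approximation algorithms

## 1. Introduction

Consider the complete graph $G=(V,E)$ on $n$ nodes, with nonnegative costs $c_{ij}$ satisfying the triangle inequality, and an integer $d$ with $3\le d\le n-1$. The non-leaf nodes of a spanning tree are called *central*, and the tree is *feasible* if every central node has degree at least $d$. The metric *md*-MST problem is to find a feasible tree of minimum cost. We denote that cost by OPT and the cost of a minimum spanning tree by MST, and we put $L=d-1$. All nodes have the same degree bound unless stated otherwise.

The problem is due to Almeida et al. (2012), who proved it NP-hard for $d\ge4$; the case $d=3$ is treated in Almeida et al. (2010). They proposed flow formulations and strengthened them with valid inequalities. The linear programming (LP) bounds remained weak, and they offered two explanations: the problem is hard in itself, or the models describe its integer polyhedron poorly. Other formulations were developed by Akgün and Tansel (2010) and Martinez and da Cunha (2014). We know of no earlier worst-case analysis of these models.

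To compare all possible models we use the framework of Yannakakis (1991) and Braun et al. (2015). A *linear formulation* for $(n,d)$ is a polyhedron together with an affine map into $\mathbb R^E$ whose image contains the incidence vector of every feasible tree. It may have any number of variables and equations, but it may not depend on the costs. Its *size* is its number of inequalities, and $\mathrm{LP}(c)$ is the minimum cost over its image. Its *gap* is the least $\gamma$ such that $\mathrm{OPT}\le\gamma\,\mathrm{LP}(c)$ for all metric $c$.

We prove the following.

- The metric problem can be approximated within a constant factor in polynomial time (Theorem 1).
- The strongest model of Almeida et al. (2012) has gap $\Theta(\sqrt d)$. Without one of its inequalities, the gap is $\Theta(d)$ (Theorem 2).
- If $n\ge d^{100}$, every linear formulation of size at most $n^K$ has gap $\Omega(\sqrt d/(K\log d)^5)$ (Theorem 3).

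Thus the models are to blame, but no polynomial-size linear model improves their worst case by more than a factor $O(\log^5d)$.

Theorem 1 is a short reduction to lower-bounded facility location (Svitkina, 2010; Ahmadian and Swamy, 2012; Li, 2019). For that problem and its capacitated counterpart, Kolliopoulos and Moysoglou (2013) proved unbounded gaps for restricted classes of relaxations.

Lower bounds for unrestricted formulations are known for matching, at factors close to one (Rothvoß, 2017; Sinha, 2018), and for the metric traveling salesman problem, at a small constant factor (Pelleriti and Pokutta, 2026). For constraint satisfaction, Chan et al. (2016) and Kothari et al. (2017) transfer Sherali–Adams gaps to arbitrary formulations. We follow their plan of planting a small hard instance in a large one. Their theorems do not apply directly to partitions of a node set, so we prove the transfer that we need.

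Section 2 gives bounds on feasible solutions, and Section 3 derives the approximation algorithm. Section 4 analyzes the flow formulations. Section 5 proves the main theorem, and Section 6 concludes.

## 2. Bounding properties of feasible solutions

For a tree $T$ and $S\subseteq V$, let $\delta_T(S)$ be the set of tree edges with exactly one end in $S$, and let $k(S)$ be the number of central nodes in $S$.

**Proposition 1.** *If $T$ is feasible and $S\neq\emptyset$, then $|\delta_T(S)|\ge L\,k(S)-|S|+2$.*

*Proof.* The degrees in $S$ sum to at least $|S|+L\,k(S)$ and to at most $2(|S|-1)+|\delta_T(S)|$. □

For $S=V$ this gives the bound $k(V)\le\lfloor (n-2)/L\rfloor$ of Almeida et al. (2012).

**Corollary 1.** *Let $m$ groups of at least $\nu$ nodes each lie at the points $D+1,\dots,D+m$ of a line, where $D\ge0$. Let $S$ be their union, and let all other nodes lie at $0$. Then $\mathrm{OPT}\ge\min\{\nu,\ D(Lm-|S|+2)\}$.*

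*Proof.* If some group has no central node, each of its nodes is a leaf whose edge costs at least $1$. Otherwise $k(S)\ge m$, and Proposition 1 applies. □

Coincident points are only a convenience. A small perturbation makes all costs positive, with an arbitrarily small loss in any of our lower bounds on gaps.

The next proposition allows node-dependent bounds $d(i)\ge2$, provided a feasible tree exists. Fix distinct nodes $u,u'$. An assignment of $V\setminus\{u,u'\}$ to $V$ is *admissible* if each $i\in V$ receives either no node or at least $d(i)-1$ nodes. A node may be assigned to itself. Assigning $j$ to $i$ costs $c_{ij}$.

**Proposition 2.** *Some admissible assignment costs at most* OPT. *Conversely, an admissible assignment of cost $A$ can be turned in polynomial time into a feasible tree of cost at most $A+2\,\mathrm{MST}$.*

*Proof.* In an optimal tree, assign each interior node of the $u$–$u'$ path to itself. Assign each node off the path to its neighbor in the direction of the path. Every node $i$ then receives $\deg(i)-1$ nodes, which proves the first claim.

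For the converse, call a node *open* if it receives something. Suppose an open node $i$ is assigned to $i'\ne i$. Take a node $j$ assigned to $i$, and reassign $i$ to $i$ and $j$ to $i'$. The loads are unchanged, the cost does not increase, and there are more self-assignments. So we may assume that every open node other than $u,u'$ is assigned to itself.

Double the edges of a minimum spanning tree outside its $u$–$u'$ path, and shortcut an Euler trail. This gives a path from $u$ to $u'$, of cost at most $2\,\mathrm{MST}$, whose interior consists of the other open nodes. Attach every remaining node as a leaf to the node it is assigned to. Each open node $i$ now has degree at least $d(i)$. □

**Corollary 2.** *For a common bound $d$, $\mathrm{OPT}\le2L\cdot\mathrm{MST}$.*

*Proof.* Order $V\setminus\{u,u'\}$ along a path of cost at most $2\,\mathrm{MST}$. Cut it into runs of between $L$ and $2L-1$ nodes, and assign each run to a middle node. Each path edge is crossed at most $L-1$ times. Now apply Proposition 2. □

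## 3. The approximability of the metric *md*-MST problem

In metric lower-bounded facility location, clients are assigned to facilities at minimum total opening and assignment cost, and each open facility must receive a prescribed minimum number of clients. There are polynomial-time algorithms with ratio $82.6$ for equal lower bounds (Ahmadian and Swamy, 2012) and ratio $4000$ for arbitrary ones (Li, 2019).

**Theorem 1.** *The metric md-MST problem has a polynomial-time $84.6$-approximation algorithm for a common bound $d$, which may be part of the input. For feasible instances with node-dependent bounds $d(i)\ge2$, it has a $4002$-approximation algorithm.*

*Proof.* Finding a cheapest admissible assignment is a lower-bounded facility location problem with facilities $V$, clients $V\setminus\{u,u'\}$, lower bounds $d(i)-1$ and no opening costs. By Proposition 2, ratio $\alpha$ for that problem gives ratio $\alpha+2$ for ours. □

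## 4. Flow formulations for the *md*-MST problem

The directed models of Almeida et al. (2012) have a root $r$, arc variables $x_{ij}\ge0$ for $j\notin\{i,r\}$, and variables $k_i\in[0,1]$ marking central nodes. We write $k(S)=\sum_{i\in S}k_i$. Projecting out the multicommodity flows by the max-flow min-cut theorem leaves

$$\sum_i x_{ij}=1\quad(j\ne r),\qquad \sum_{i\notin X,\,j\in X}x_{ij}\ge1\quad(\emptyset\ne X\subseteq V\setminus\{r\}),\tag{1}$$

$$Lk_r\le\sum_jx_{rj}-1\le(n-2)k_r,\qquad Lk_i\le\sum_jx_{ij}\le(n-2)k_i\quad(i\ne r).\tag{2}$$

This is the LP relaxation of their model *md*-MCF. Model *md*-MCF1 adds the linking inequalities

$$x_{ij}\le k_i\quad(i\neq r),\qquad x_{rj}\le k_r+k_j,\tag{3}$$

and *md*-MCF2 adds to these the single inequality

$$k(V)\le\lfloor (n-2)/L\rfloor.\tag{4}$$

System (1) describes the spanning arborescence polytope (see Magnanti and Wolsey, 1995), so all three LP values are at least MST.

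**Theorem 2.** *Let $d\ge4$. In the worst case over $n$ and metric costs, the gaps of md-MCF and md-MCF1 lie between $(d-2)/4$ and $2(d-1)$. The gap of md-MCF2 lies between $(d-2)/(8\lceil\sqrt d\,\rceil)$ and $13\sqrt{d-1}$.*

The bound $2(d-1)$ follows from Corollary 2. The next two subsections prove the others.

### 4.1. Lower bounds

Place $m$ groups of $\nu=L-1$ nodes at $D+1,\dots,D+m$. Place $r$ and $b\ge d$ further nodes at $0$. Give $x$ the following values:

- $1/L$ on each arc inside a group;
- $2/L$ from $r$ to each node of the first group;
- $2/(L\nu)$ on each arc from a group to the next;
- $1/L$ from each node of the last group to each of two chosen non-root nodes at $0$.

Complete the in-degrees of the $b$ nodes at $0$ by arcs from $r$. Put $k_r=1$, $k_i=1/L$ in the groups, and $k_i=0$ elsewhere.

Group nodes have in-degree and out-degree $1$, and $r$ has out-degree $b$. If the first group met by a set $X$ contains $a$ nodes of $X$, then the weight entering $X$ is at least $a(\nu-a+2)/L\ge1$. Sets that meet no group clearly satisfy (1). Hence (1)–(3) hold, and the cost is at most $4(D+m)$.

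For $m=1$, $D=0$ and $b=d$ we have $n=2d-1$. Only stars are feasible, so $\mathrm{OPT}\ge d-2$. This proves the first lower bound.

For $m=D=\lceil\sqrt d\,\rceil$ and $b=2d$ we have $k(V)=1+m\nu/L\le(n-2)/L-1$, so (4) also holds. Corollary 1 gives $\mathrm{OPT}\ge d-2$, which proves the second.

### 4.2. Rounding the strengthened formulation

Let $(x,k)$ satisfy (1)–(4) and have cost $Z$. Then MST, and therefore every distance, is at most $Z$. By Corollary 2 we may assume $L\ge36$.

*Step 1: clustering.* We use the clustering of Charikar et al. (2002). For $j\ne r$ let $C_j=\sum_ic_{ij}x_{ij}$. Scan these nodes by nondecreasing $C_j$, and make $j$ a *leader* unless an earlier leader lies within distance $8C_j$. Every $j\ne r$ then has a leader $a(j)$ with $C_{a(j)}\le C_j$ and $c_{j,a(j)}\le8C_j$. If there is only one leader, Proposition 2 with $u=r$ gives a tree of cost at most $10Z$.

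Otherwise, let $\ell_a>8C_a$ be the distance from leader $a$ to the nearest other leader. Partition $V$ into cells $V_a$ according to the nearest leader. Regard each $j\ne r$ as a unit of mass, and place the fraction $\sum_{i\in V_a}x_{ij}$ of it at $a$. For $i\in V_a$,

$$c_{ia}\le c_{i,a(j)}\le c_{ij}+8C_j.\tag{5}$$

Thus $c_{ja}\le2c_{ij}+8C_j$, and the placement costs at most $10Z$.

Let $M_a$ be the mass at $a$, and put $\Delta_a=2LC_a/\ell_a<L/4$. Nodes outside $V_a$ are at distance at least $\ell_a/2$ from $a$. So (2), (3) and Markov's inequality give

$$M_a\ \ge\ L\,k(V_a)\ \ge\ L\sum_{i\in V_a\setminus\{a\}}x_{ia}\ \ge\ L-\Delta_a.\tag{6}$$

For $i\in V_a$ and $j\ne r$ we also have $C_a\le c_{ij}/4+2C_j$. This is clear if $a=a(j)$. Otherwise it follows from $8C_a<c_{a,a(j)}$ and (5). Multiplying by $x_{ij}$ and summing gives $\sum_aM_aC_a\le9Z/4$. Since $M_a\ge3L/4$,

$$\sum_a\Delta_a\ell_a=2L\sum_aC_a\le6Z.\tag{7}$$

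*Step 2: removing deficits.* We move mass, at cost at most $11\sqrt L\,Z$, until every leader holds either nothing or at least $L$, and some leader holds more than $L$.

Suppose first that $\sum_a\Delta_a<\sqrt L$, and let $n_0$ be the number of leaders. By (6), $k(V)>n_0-1$, so (4) gives $n_0L\le n-2$. The total mass is $n-1$. All deficits can therefore be filled from surpluses at cost at most $\sqrt L\,Z$, and some surplus remains. This is the only use of (4).

Suppose now that $\sum_a\Delta_a\ge\sqrt L$. Each leader with $\Delta_a\ge\sqrt L$ forms a *team* by itself. Scan the other leaders along a path of cost at most $2Z$, completing a team whenever the accumulated values $\Delta_a$ reach $\sqrt L$. At least one team exists, and the values of the leftover leaders sum to less than $\sqrt L$. The *captain* of a team is a member with smallest $\ell_a$. By (7), the values $\ell_a$ of the captains sum to at most $6Z/\sqrt L$.

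Each captain sends $\Delta_b$ to every other member $b$ of its team. Teams with several members have total value below $2\sqrt L$ and occupy disjoint stretches of the path, so this costs at most $4\sqrt L\,Z$. One captain also serves the leftover leaders, at cost at most $\sqrt L\,Z$. Every non-captain now holds at least $L$, and every captain holds more than

$$L-\max\{L/4,\,2\sqrt L\}-\sqrt L\ \ge\ L/2.$$

Order the pairs of leaders strictly, consistently with distance, and let $a'$ be the nearest other leader to $a$ in this order. Process the captains $a$ in decreasing order of $\{a,a'\}$. If $a$ currently holds at most $L$, move all its mass to $a'$.

The recipient has not been emptied before. Indeed, $a'$ can precede $a$ only if $(a')'=a$, and emptying $a'$ would then have left $a$ with more than $L$. Hence every recipient holds more than $L$ and is never emptied. These moves cost at most $L\cdot6Z/\sqrt L$ and achieve the goal.

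*Step 3: building the tree.* We now have a fractional assignment of $V\setminus\{r\}$ to the nonempty leaders, with loads at least $L$ and cost at most $(10+11\sqrt L)Z$. By integrality of transportation problems, an integral assignment with these properties exists. The total mass exceeds $L$ times the number of these leaders, so one of them receives at least $L+1$ nodes. Remove one such node $u'$ and apply Proposition 2 with $u=r$. The tree costs at most $(12+11\sqrt L)Z\le13\sqrt L\,Z$. This completes the proof of Theorem 2. □

## 5. Arbitrary linear formulations

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for all integers $d\ge3$, $K\ge1$ and $n\ge d^{100}$, every linear formulation for $(n,d)$ of size at most $n^K$ has gap at least*

$$\frac{c_0\sqrt d}{(K\log d)^5},$$

*even when the costs are distances between points on a line.*

The proof uses objects that look locally like random partitions into stars. A *star system* consists of:

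- a finite set $S$ of points, with positions $\xi:S\to[0,d]$;
- a partition of $S$ into *atoms*;
- a family $\Omega$ of *stars*, each a union of at most three atoms and containing between $d$ and $2d$ points.

The same set may occur as several different stars. The points of a star $\omega$ are ordered, and the first one, $u_0$, is its center. Define

$$\operatorname{cost}(\omega)=\xi(u_0)+\sum_{u\in\omega}|\xi(u)-\xi(u_0)|.$$

A *packing* is a set of pairwise disjoint stars. A *pseudo-partition of level $t$* is a function $p\ge0$ on the sets of at most $t$ stars, vanishing outside packings, such that

$$p(\emptyset)=1,\qquad\sum_{\omega\supseteq A}p(\sigma\cup\{\omega\})=p(\sigma)\quad\text{for all atoms }A\text{ and all }|\sigma|<t.\tag{8}$$

These are the Sherali–Adams equations of set partitioning. They hold automatically when $\sigma$ covers $A$ or is not a packing. They imply $p(\sigma')\le p(\sigma)$ for $\sigma'\supseteq\sigma$. Put $\operatorname{cost}(p)=\sum_\omega p(\{\omega\})\operatorname{cost}(\omega)$.

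An injection $\varphi:S\to V$ defines an instance $c^\varphi$ on the line: node $\varphi(u)$ lies at $\xi(u)$, and all other nodes lie at $0$.

**Proposition 3.** *There is an absolute constant $C_0$ with the following property. If $t\ge1$ is an integer and $C_0(t\log d)^5\le\sqrt d$, then some star system with $|\Omega|\le d$ has a pseudo-partition of level $t$ and cost at most $C_0(t\log d)^5\sqrt d$, while all its instances $c^\varphi$ have $\mathrm{OPT}\ge d/2$.*

**Proposition 4.** *Let $d$ exceed a suitable absolute constant, let $1\le K\le d$ be an integer, and let $n\ge d^{100}$. Suppose a star system with $|\Omega|\le d$ has a pseudo-partition $p$ of level $t=80(K+3)$. Then for every linear formulation for $(n,d)$ of size at most $n^K$ there is an injection $\varphi$ with $\mathrm{LP}(c^\varphi)\le\operatorname{cost}(p)+2$.*

*Proof of Theorem 3.* Take $t=80(K+3)$. If $d$ is below the constant of Proposition 4, or if $C_0(t\log d)^5>\sqrt d$, then the claimed bound is less than $1$ for small enough $c_0$. Otherwise both propositions apply, and the gap is at least $(d/2)/(\operatorname{cost}(p)+2)$. □

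### 5.1. A cheap pseudo-partition

We prove Proposition 3. The instance has a small number of sites with exactly $d$ points each, and one site that lacks about $\sqrt d$ points. A tree must either import the missing points from far away or leave a site without a central node. The pseudo-partition instead passes the deficit upward through levels, where it becomes larger and rarer.

**The instance.** Put $F=\lceil\sqrt d\,\rceil$, $s=t+2$ and $F_i=s^iF$. Let $h$ be the largest integer with $F_h\le d/2$, so that $1\le h\le\log_2d$. Put $g=4th$ and $w=16tsh$.

There is one *gadget* at level $0$, and there are $g$ gadgets at each level $1,\dots,h$. A gadget at level $i$ has the following atoms, grouped into *sites*.

- It has *cores* $C_1,\dots,C_w$ with $d-F_i$ points each, and *bundles* $B_1,\dots,B_{w-1}$ with $F_i$ points each. The sets $C_j\cup B_j$, for $j<w$, are sites.
- If $i=0$, then $C_w$ alone is a site.
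- If $i\ge1$, it has *pieces* $P_1,\dots,P_s$ with $F_{i-1}$ points each. For $2\le j<s$ it also has an atom $H_j$ with $jF_{i-1}$ points and an atom $A_j$ with $d-jF_{i-1}$ points. Writing $H_1=P_1$ and $A_s=C_w$, the sets $A_j\cup P_j\cup H_{j-1}$, for $2\le j\le s$, are sites.

Every site has $d$ points, except for one with $d-F$. The number of sites is $m=O(hgw)=O(t^3h^3)$, so $m\le F/2$ if $C_0$ is large. Place the sites at $F+1,\dots,F+m$. Corollary 1 gives

$$\mathrm{OPT}\ge\min\{d-F,\ F(F-m+2)\}\ge d/2.$$

**The stars.** There are four kinds, each centered in the first atom named. Stars of different kinds count as different.

- *Home stars* are the sites with $d$ points.
- *Splitting stars* are the sets $A_j\cup H_j$, for $2\le j<s$, in gadgets above level $0$.
- *Closing stars* are the sets $C_1\cup B_1\cup C_w$ in gadgets at level $h$.
- *Mixing stars* consist of a core of a gadget at a level $i<h$ and one or two further atoms. Each further atom is a bundle of that gadget or a piece of a gadget at level $i+1$.

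Hence $|\Omega|\le3m+m(w+gs)^2=O(t^7h^5)$, which is at most $d$ if $C_0$ is large.

**Scenarios.** Put $\theta=(1+1/h)/s$. Choose independently a uniform gadget $G_i$ at each level, and a height $\ell\in\{0,\dots,h\}$ with $\Pr[\ell\ge i]=\theta^i$. Call $G_0,\dots,G_\ell$ *active*. In this scenario the following stars are *fixed*:

- the home stars of inactive gadgets;
- the splitting stars of active gadgets;
- if $\ell=h$, the closing star of $G_h$ and its home stars $C_j\cup B_j$ for $2\le j<w$.

The remaining atoms form one *pool* for each active $G_i$ with $i<h$. The pool contains the cores and bundles of $G_i$ and, if $i<\ell$, the pieces of $G_{i+1}$. It thus has $w$ cores and $w+e$ other atoms, where $e=s-1$ if $i<\ell$ and $e=-1$ if $i=\ell$.

Consider a packing of mixing stars in a pool, with $a$ stars of two atoms and $b$ stars of three atoms. Give it the weight

$$\pi_e(a,b)=\frac{2^b\,(w-e)_a\,(e)_b}{(w)_{a+b}\,(w+e)_{a+2b}},\qquad (z)_j=z(z-1)\cdots(z-j+1).$$

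For $e\ge0$ this is the probability that a uniform partition of the pool contains the packing. Evaluating such a formula at an impossible count, here $e=-1$, is a device of Grigoriev (2001).

In a scenario, a packing $\sigma$ of at most $t$ stars has weight $0$ unless each of its stars is fixed or is a mixing star inside a pool. In that case its weight is the product of the values $\pi_e(a,b)$ over the pools. Let $p(\sigma)$ be the expected weight.

**The equations.** We check (8) in each scenario. It is immediate for atoms of fixed stars. In a pool, let $X=w-a-b$ and $Y=w+e-a-2b$ be the numbers of uncovered cores and uncovered other atoms. Adding a two-atom star multiplies the weight by $(w-e-a)/(XY)$. Adding a three-atom star multiplies it by $2(e-b)/(XY(Y-1))$. Summing over the stars through an uncovered core, or through another uncovered atom, gives respectively

$$\frac{(w-e-a)+(e-b)}{X}=1,\qquad\frac{(w-e-a)+2(e-b)}{Y}=1.$$

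**Nonnegativity.** A negative weight requires a factor $\pi_{-1}(a,b)$ with $b\ge1$. It can therefore occur only when $\ell$ equals the highest level $i$ of a core in a mixing star of $\sigma$. Condition on $\ell\ge i$ and on a choice of $G_0,\dots,G_i$ that gives a negative weight when $\ell=i$.

The case $\ell=i$ has conditional probability $1-\theta$. Above level $i$, the packing contains only home stars, so it meets at most $t$ gadgets there. With conditional probability at least $\theta(1-t/g)$, we have $\ell>i$ and none of $G_{i+1},\dots,G_h$ meets $\sigma$. The weight is then the same product, with $\pi_{-1}(a,b)$ replaced by $\pi_{s-1}(a,b)$. All other cases have nonnegative weight. Since $1\le b\le s-2$ and $a+b\le t$,

$$\frac{\pi_{s-1}(a,b)}{|\pi_{-1}(a,b)|}=\binom{s-1}{b}\frac{(w-s+1)_a}{(w+1)_a}\,\frac{(w-1)_{a+2b}}{(w+s-1)_{a+2b}}\ge(s-1)\Big(1-\frac{2s}w\Big)^{2t}\ge(s-1)\Big(1-\frac1{4h}\Big).$$

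The positive contribution dominates, because $t/g=1/(4h)$ and

$$\theta(s-1)\Big(1-\frac1{4h}\Big)^2\ge\Big(1-\frac1s\Big)\Big(1+\frac1h\Big)\Big(1-\frac1{2h}\Big)\ge1-\theta.$$

Thus $p(\sigma)\ge0$.

**The cost.** Every star contains one of the $m$ atoms of the form $C_j$ or $A_j$, so $\sum_\omega p(\{\omega\})\le m$. Let $\mu(\omega)$ be $0$ for a home star, and otherwise the number of points outside the first atom. Then $\operatorname{cost}(\omega)\le2F+m\mu(\omega)$.

In each scenario, every atom is covered with total weight $1$. In the weighted sum of the $\mu(\omega)$, the pool at level $i$ therefore contributes $(w+e)F_i$. The splitting stars of $G_i$ contribute at most $sF_i$, and a closing star contributes $d<2sF_h$. So an active gadget at level $i$ contributes at most $2wF_i$, and

$$\sum_\omega p(\{\omega\})\mu(\omega)\le\sum_{i=0}^h2w\,\theta^iF_i=2wF\sum_{i=0}^h(1+1/h)^i=O(hwF).$$

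Hence $\operatorname{cost}(p)=O(mhwF)=O(t^5h^5\sqrt d)$. This proves Proposition 3. □

### 5.2. From pseudo-partitions to arbitrary formulations

We prove Proposition 4 by constructing a linear functional on functions of trees. It will be almost nonnegative on every slack of the formulation, and its value on the objective will be close to $\operatorname{cost}(p)$.

Put

$$\kappa=t/4,\quad q=\lfloor n^{1/4}\rfloor,\quad\lambda=2(K+3)\lceil\log_2n\rceil,\quad\eta=2^{-\lambda},\quad\beta=\sqrt{8\lambda/q}.$$

Since $K\le d\le n^{1/100}$, we have $d^5\beta=O(n^{-0.07}\sqrt{\log n})$. For large $d$, therefore,

$$8d^5\beta\le n^{-1/20},\qquad\eta\le n^{-\kappa/20}=n^{-K-3}.\tag{9}$$

**Random trees.** Write $V=\{o\}\cup U$. A *table* $y$ has a cell $y_{\omega,i}\in U^{|\omega|}$ for each $\omega\in\Omega$ and $1\le i\le q$. It has $W\le2d^2q$ entries in all, and $|S|\le W$. In a random table the entries are independent and uniform.

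A cell is *clean* if each of its entries occurs only once in the table. For each clean cell, join its first entry to its other entries and to $o$. Join all remaining nodes to $o$. The resulting tree $T(y)$ is feasible, because $|\omega|\ge d$ and $n-1-W\ge d$.

Fix a preimage of each feasible tree in the formulation. Let $v_0=1$, and let $v_j(y)$ be the slack of the $j$th inequality at the preimage of $T(y)$. Discard slacks that vanish identically, and scale the others to have maximum $1$. This leaves at most $2n^K$ functions, none depending on $c$. Whenever $\mathrm{LP}(c)$ is finite, LP duality gives

$$c(T(y))-\mathrm{LP}(c)=\sum_j\gamma_j(c)\,v_j(y)\quad\text{for all }y,\qquad\gamma_j(c)\ge0.\tag{10}$$

**The functional.** Choose independently a uniform map $\varphi:S\to U$ and uniform indices $i_\omega\in\{1,\dots,q\}$. For a packing $\sigma$, let $y^\sigma$ be $y$ with the cell $(\omega,i_\omega)$ overwritten by $\varphi(\omega)$ for each $\omega\in\sigma$. For a function $v$ of tables, put $v[\sigma]=\mathbb E_y\,v(y^\sigma)$.

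When $\rho\cap\sigma=\emptyset$ and $\rho\cup\sigma$ is a packing, define

$$\alpha_\rho(\sigma)=\sum_{\tau\subseteq\sigma}(-1)^{|\sigma\setminus\tau|}\,v[\rho\cup\tau],\qquad\alpha=\alpha_\emptyset.$$

Möbius inversion gives

$$\alpha_\rho(\sigma)=\sum_{\rho'\subseteq\rho}\alpha(\rho'\cup\sigma).\tag{11}$$

Finally, summing over packings, let

$$\Lambda(v)=\sum_{|\sigma|\le\kappa}p(\sigma)\alpha(\sigma),\qquad\operatorname{tail}(v)=\sum_{\kappa<|\sigma|\le t}|\alpha(\sigma)|.$$

For fixed $\varphi$ and indices, $\Lambda$ is linear and $\Lambda(1)=1$.

The first lemma is an $L_1$ variant of the level-$k$ inequality (see O'Donnell, 2014).

**Lemma 1.** *Let $0\le v\le1$, and let $\rho,\sigma$ be as above with $|\sigma|=j\ge1$. Fix all random choices except $i_\omega$ and $\varphi|_\omega$ for $\omega\in\sigma$. Then*

$$\mathbb E|\alpha_\rho(\sigma)|\le v[\rho]^{1-1/\lambda}\beta^j\le2(v[\rho]+\eta)\beta^j.$$

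*Proof.* Let $f(y)=v(y^\rho)$. For $I\in\{1,\dots,q\}^\sigma$, let $\Pi_I$ be the orthogonal projection onto the functions that depend only on the cells $(\omega,I_\omega)$ and have mean zero in each of them. It is an alternating sum of $2^j$ conditional expectations. The quantity $\alpha_\rho(\sigma)$ is $\Pi_If$, for $I=(i_\omega)_{\omega\in\sigma}$, evaluated at the independent uniform tuples $\varphi(\omega)$. Hence

$$\mathbb E|\alpha_\rho(\sigma)|=\mathbb E_I\|\Pi_If\|_1=\mathbb E_y[f\Psi],$$

where $\Psi=\mathbb E_I\psi_I$ and $\psi_I=\Pi_I\operatorname{sign}(\Pi_If)$. Note that $|\psi_I|\le2^j$.

Expand the even moment $\mathbb E\Psi^\lambda$. A product $\psi_{I^1}\cdots\psi_{I^\lambda}$ has mean zero if some cell occurs in exactly one factor. A nonzero term therefore uses at most $\lambda/2$ distinct indices for each $\omega$. For one $\omega$, this has probability at most

$$\binom q{\lambda/2}\Big(\frac{\lambda}{2q}\Big)^\lambda\le(2\lambda/q)^{\lambda/2}.$$

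Thus $\|\Psi\|_\lambda\le2^j(2\lambda/q)^{j/2}=\beta^j$. Hölder's inequality and $0\le f\le1$ give the first bound. The second follows by considering $v[\rho]\ge\eta$ and $v[\rho]<\eta$ separately. □

The next proof is in the spirit of the switching lemma of Håstad (1986). It is here that stars must have few atoms.

**Lemma 2.** *For each fixed $v$ with $0\le v\le1$, we have $\mathbb E\operatorname{tail}(v)\le n^{-K-3}$. Moreover, with probability at least $1-2n^{-K-3}$,*

$$\Lambda(v)\ge-\eta-\operatorname{tail}(v).$$

*Proof.* Lemma 1 and (9) give $\mathbb E\operatorname{tail}(v)\le\sum_{j>\kappa}(d\beta)^j\le n^{-K-3}$.

Call $\sigma$ *heavy for* $\rho$ if $\alpha_\rho(\sigma)$ is defined, $1\le|\sigma|\le\kappa$, and

$$|\alpha_\rho(\sigma)|>(2d)^{-|\sigma|}(v[\rho]+\eta).$$

Under the conditioning of Lemma 1, Markov's inequality bounds the probability of this event by $(4d\beta)^{|\sigma|}$.

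Build a search tree, starting from $\rho=\emptyset$. If no set is heavy for $\rho$, declare $\rho$ *terminal*. Otherwise choose a heavy $\sigma$ and examine its atoms in turn. For each atom not yet covered, branch over all stars that contain it and are disjoint from the current packing, adding the chosen star. When all atoms of $\sigma$ are covered, repeat. A branch with no available star is dropped.

Consider a fixed possible history $\sigma_1,\rho_1,\sigma_2,\dots,\rho_{l-1},\sigma_l$, with $\rho_0=\emptyset$ and *length* $J=\sum_i|\sigma_i|$. The packing $\rho_{i-1}$ covers every point of every earlier star in the history, whereas $\sigma_i$ avoids those points. The indices and values of $\varphi$ belonging to $\sigma_i$ are thus independent of the earlier heaviness events. So the probability that each $\sigma_i$ is heavy for $\rho_{i-1}$ is at most $(4d\beta)^J$.

There are at most $(2d^4)^J$ histories of length $J$. To specify one, list the $J$ stars, mark where each $\sigma_i$ ends, and name a covering star for each of at most $3J$ atoms. By (9), the probability that a history of length at least $\kappa$ occurs is at most

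$$\sum_{J\ge\kappa}(8d^5\beta)^J\le2n^{-K-3}.$$

Assume that none occurs. Every packing in the search tree then has fewer than $3\kappa$ stars. Applying (8) at each branching gives

$$\sum_{\rho\text{ terminal}}p(\rho\cup\tau)=p(\tau)\qquad(|\tau|\le\kappa).\tag{12}$$

In particular, the terminal weights $p(\rho)$ sum to $1$. Consider

$$\Gamma=\sum_{\rho\text{ terminal}}\ \sum_{\substack{|\sigma|\le\kappa\\ \sigma\cap\rho=\emptyset}}p(\rho\cup\sigma)\,\alpha_\rho(\sigma)=\sum_{\rho\text{ terminal}}\ \sum_{|\tau\setminus\rho|\le\kappa}p(\rho\cup\tau)\,\alpha(\tau),$$

where all unions are required to be packings and the equality is (11).

By (12), the terms on the right with $|\tau|\le\kappa$ sum to $\Lambda(v)$. Since $p(\rho\cup\tau)\le p(\rho)$, the other terms have total absolute value at most $\operatorname{tail}(v)$. On the left, no set is heavy for a terminal $\rho$, so its inner sum is at least

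$$p(\rho)\Big(v[\rho]-(v[\rho]+\eta)\sum_{j\ge1}d^j(2d)^{-j}\Big)=-\eta\,p(\rho).$$

Thus $\Gamma\ge-\eta$, and the lemma follows. □

**Lemma 3.** *If $\varphi$ is injective and $M(y)=c^\varphi(T(y))$, then $|\Lambda(M)-\operatorname{cost}(p)|\le1$.*

*Proof.* Root $T(y)$ at $o$. Only nodes in the table or in $\varphi(S)$ can have a parent edge of positive cost. Hence $0\le M\le B:=2Wd$.

List the nodes of $\varphi(S)$, followed by the $W$ entries of a random table. Call an entry a *repeat* if it equals an earlier item. Given the earlier items, each entry is a repeat with probability at most $2W/|U|$. The probability of at least $l$ repeats is therefore at most $\varepsilon^l$, where $\varepsilon=2W^2/|U|$.

Write $\xi(X)=\sum_{u\in X}\xi(u)$. If there are no repeats, then for every packing $\tau$,

$$M(y^\tau)=\xi(S)+\sum_{\omega\in\tau}\big(\operatorname{cost}(\omega)-\xi(\omega)\big).$$

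By (8), $\sum_\omega p(\{\omega\})\xi(\omega)=\xi(S)$. So the terms of $\Lambda(M)$ with $|\sigma|\le1$ sum to $\operatorname{cost}(p)$, with error at most $(1+2d)B\varepsilon$.

Now let $|\sigma|=j\ge2$. Suppose that, for some $\omega\in\sigma$, each item of $\varphi(\omega)$ and of $y_{\omega,i_\omega}$ occurs only once in the list. Overwriting that cell then changes $M(y^\tau)$ by $\operatorname{cost}(\omega)-\xi(\omega)$ for every $\tau\subseteq\sigma\setminus\{\omega\}$. The alternating sum of $M(y^\tau)$ over $\tau\subseteq\sigma$ consequently vanishes.

If there is no such $\omega$, at least $j$ items share their value with another item, so there are at least $j/2$ repeats. Thus $|\alpha(\sigma)|\le2^jB\varepsilon^{j/2}$. The total error is at most

$$B\Big((1+2d)\varepsilon+\sum_{j\ge2}(2d\sqrt\varepsilon)^j\Big)=O(Bd^2\varepsilon)=O(d^9n^{-1/4}),$$

which is at most $1$ for large $d$. □

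*Proof of Proposition 4.* The map $\varphi$ is injective except with probability $O(d^4/n)$. By Lemma 2, a union bound and Markov's inequality, we can choose an injective $\varphi$ and indices such that

$$\Lambda(v_j)\ge-\eta-\operatorname{tail}(v_j)\ \text{ for all }j,\qquad\sum_j\operatorname{tail}(v_j)\le\frac1{2n^2}.$$

Let $c=c^\varphi$. We may assume $\mathrm{LP}(c)\ge0$. Evaluating (10) at a table where $v_j=1$ gives $\gamma_j(c)\le nd\le n^2$. Applying $\Lambda$ to (10) now yields

$$\Lambda(M)-\mathrm{LP}(c)\ge-n^2\Big(2n^K\eta+\frac1{2n^2}\Big)\ge-1.$$

Lemma 3 completes the proof. □

Theorem 3 also limits formulations of much more than polynomial size.

**Corollary 3.** *Fix $0<\epsilon<1/2$. For large $d$ and $n\ge d^{100}$, every linear formulation with gap at most $d^{1/2-\epsilon}$ has size $n^{\Omega(d^{\epsilon/5}/\log d)}$.*

*Proof.* Apply Theorem 3 with the least $K\ge1$ for which the size is at most $n^K$. □

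## 6. Conclusions

For metric costs and a common degree bound $d$, the best worst-case gap of a polynomial-size, cost-independent linear formulation of the *md*-MST problem is $\sqrt d$, up to a factor $O(\log^5d)$. The model *md*-MCF2 attains this order, and it needs inequality (4) to do so. A better exponent cannot come from new variables, a fixed number of Sherali–Adams rounds, or intersecting the models for all roots, as long as the size stays polynomial. A polynomial-time algorithm nevertheless achieves a constant ratio.

The lower bound is asymptotic. We have not optimized the condition $n\ge d^{100}$, and the theorem makes no claim about instances of benchmark size. It also leaves open semidefinite formulations and formulations built from the costs.

Within linear programming, the results point to exponential families of cuts. A natural candidate comes from rounding Proposition 1. If $|S|-2=aL+b$ with integers $a\ge0$ and $0\le b<L$, then every feasible tree satisfies

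$$|\delta_T(S)|\ge(L-b)\,(k(S)-a).$$

Inequality (4) is the case $S=V$. We have not determined the gap of the whole family.
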